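# Contact, clustering and location of critical balls in large-scale spatial networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuum model of Krishnan and Martínez, the critical nodes of a spatial network fill a ball whose removal minimizes the second Neumann eigenvalue of a domain. Their small-radius theorem places one interior ball on the nodal set, provided the eigenvalue is simple and the level sets of the eigenfunction are flat. We study the problem without these hypotheses, in every dimension, and for any number of non-overlapping balls that may touch each other and the boundary. We first determine the optimal value to leading order, together with the limit positions. We then prove an exact property for all sufficiently small radii: each connected component of an optimal set either touches the boundary or stays a fixed distance away from the boundary and from all other components. Finally, we replace flatness by an identity that decides whether an interior limit position is nodal. The optimal ball misses the nodal set in certain convex domains arbitrarily close to a disk.

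## 1. Introduction

The algebraic connectivity of a network controls how fast its agents reach agreement, so the nodes whose loss lowers it most are the ones to protect. For large spatial networks, Krishnan and Martínez [1] replace the graph by a domain $\Omega\subset\mathbb R^N$ and the failed nodes by a ball. They then minimize the second Neumann eigenvalue of what remains.

Theorem 2 of [1] describes the limit of vanishing radius for a simple eigenvalue $\mu$ with eigenfunction $\psi$. It reduces the problem to minimizing $\mu\psi^2-|\nabla\psi|^2$, and shows that the local minimizers are the nodal points wherever the level sets are flat. Multiple eigenvalues and several balls are mentioned there but not treated. This is the theorem we improve.

*Literature review.* The effect of a hole shrinking to a prescribed point is well understood. Ozawa [2] treated a circular Neumann hole in a planar Dirichlet domain. Felli, Liverani and Ognibene treated interior holes in Neumann domains, for simple [3] and multiple [4] eigenvalues. These works show that the coefficient of $|\nabla\psi|^2$ must be $N/(N-1)$, rather than $1$ as in [1]. That correction is theirs. Bucur, Laugesen, Martinet and Nahon [5] allow several holes at distinct interior points of a surface. Nazarov and Sokołowski [6] and Laurain, Nazarov and Sokołowski [7] treat small cavities at the boundary, and [7] includes a hole close to the boundary in dimension three.

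These expansions concern Lipschitz holes of prescribed shape and position, or assume a uniform Sobolev extension property. They do not settle the optimization problem, because a minimizing sequence can close the gaps between the balls and the boundary. This creates cusps, where the extension property fails. For Dirichlet obstacles, contact with the boundary was obtained by Harrell, Kröger and Kurata [8] under reflection hypotheses. We know of no corresponding result for the present problem.

*Statement of Contributions.* We allow any smooth domain, any multiplicity and any number of balls.

- Theorem 1 gives the optimal value and the limit positions. The boundary carries a strictly larger coefficient than the interior: for one disk, $\pi^2/3$ instead of $2$.
- Theorem 2, our main result, shows that contact is exact at small positive radii. This does not follow from a leading-order expansion. The proof adapts the idea of Earnshaw's theorem [9], namely to take the Laplacian of the energy with respect to a translation.
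- Theorem 3 relates interior limit positions to the nodal set without flatness. It also applies to local minimizers.
- Proposition 3 solves the one-ball problem exactly in spherical shells for small radii, and shows that the nodal conclusion of [1] can fail without flatness.

*Organization.* Sections 2 and 3 fix notation and collect tools. Section 4 states the problem, Section 5 the results, and Section 6 the examples. Section 7 concludes. Proofs are in the Appendix.

## 2. Notation

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open, connected and smooth. We write $\mu$ for its second Neumann eigenvalue, $E$ for the eigenspace, and $\mathcal S$ for the unit sphere of $E$ in $L^2(\Omega)$. We set $B_L=B_L(0)$ and $\omega=|B_1|$. The normal $\mathbf n$ points out of the residual domain, hence into the removed balls, and $\partial_\rho$ is the radial derivative. We put
$$Q^\lambda_U(u,v)=\int_U(\nabla u\cdot\nabla v-\lambda uv),\qquad Q_U^\lambda(u)=Q_U^\lambda(u,u).$$
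Along a sequence of configurations, the positive constants $c,C$ do not depend on the index.

## 3. Preliminaries

For a bounded open set $D$, let
$$\mu_2(D)=\inf\Big\{\int_D|\nabla u|^2:\ u\in H^1(D),\ \int_Du=0,\ \int_Du^2=1\Big\}.$$

Magnifying a group of small balls produces the following object. A *$k$-cluster* is a pair $(P,\Sigma)$, where $\Sigma\subset\overline P$ is a union of $k$ closed unit balls with disjoint interiors. Either $P=\mathbb R^N$ (a *free* cluster), or $P$ is an open half-space (a *wall* cluster). When $N=2$ we only consider $k=1$.

**Lemma 1 (Estimates uniform up to contact).** *Consider either of the following settings.*

- *(a) $V_n=V=\Omega/r$, with $r$ small and fixed.*
- *(b) $V_n=B_L\cap(\Omega-z_n)/r_n$ and $V=B_L\cap P$, with $r_n\to0$. Here either $z_n\in\Omega$, $\operatorname{dist}(z_n,\partial\Omega)/r_n\to\infty$ and $P=\mathbb R^N$, or $z_n\in\partial\Omega$ converges and $P$ is the limiting half-space.*

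*Let $\Sigma_n\subset\overline{V_n}$ be unions of $k$ closed unit balls with disjoint interiors, converging to $\Sigma$. In (b), assume $\Sigma\subset B_{L/2}$. Put $U_n=V_n\setminus\Sigma_n$ and $U=V\setminus\Sigma$. The following hold for large $n$, and also for the constant sequence $U$.*

1. *$U_n$ is connected, and restrictions of $C_c^\infty(\mathbb R^N)$ functions are dense in $H^1(U_n)$.*
2. *With $\bar v$ the mean of $v$,*
$$\|v\|_{L^2(\partial U_n)}\le C\|v\|_{H^1(U_n)},\qquad \|v-\bar v\|_{L^2(U_n)}\le C\|\nabla v\|_{L^2(U_n)}.$$
3. *If $\|v_n\|_{H^1(U_n)}\le C$, a subsequence converges to some $v\in H^1(U)$ in the following sense. After extension by zero, $v_n\to v$ and $\nabla v_n\rightharpoonup\nabla v$ in $L^2$. The traces on each sphere, identified by translation, converge weakly in $L^2$.*

Given a cluster, let $G=P\setminus\Sigma$. Let $\xi\in\mathbb R^N$, parallel to $\partial P$ in the wall case. The *polarization* of the cluster is
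$$M(P,\Sigma,\xi)=|\Sigma||\xi|^2-\inf_{\phi\in C_c^\infty(\mathbb R^N)}\mathcal E_\xi(\phi),\qquad 
\mathcal E_\xi(\phi)=\int_G|\nabla\phi|^2+2\int_{\partial\Sigma}\phi\,\xi\cdot\mathbf n .$$
This is the volume term plus the classical virtual mass [10]. Let $\alpha_k$ and $\beta_k$ be the suprema of $M/\omega$, for $|\xi|=1$, over free and wall $k$-clusters respectively. They depend only on $N$ and $k$.

**Lemma 2 (Walls and merging increase polarization).** *Among functions with gradient in $L^2(G)$ that are $H^1$ on bounded parts of $G$, the functional $\mathcal E_\xi$ has the same infimum. It has a minimizer $w$, unique up to constants, which we call the corrector. For $\xi\neq0$ the following hold.*

1. *Enclosing a free cluster in a half-space parallel to $\xi$ strictly increases $M$. In particular $\alpha_k\le\beta_k$.*
2. *Let $N\ge3$. Given a $k$-cluster and a $k'$-cluster with the same $P$, some $(k+k')$-cluster in $P$ has polarization strictly greater than the sum of theirs.*
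3. *$\alpha_1=N/(N-1)<\beta_1$, and $\beta_1$ is attained by a ball tangent to the wall. If $N=2$, then $\beta_1=\pi^2/3$.*

The planar value comes from a classical potential flow [11].

## 4. Problem Formulation

A *configuration* is a union $K\subset\overline\Omega$ of $m$ closed balls of radius $r$ with disjoint interiors. We study
$$\Lambda_m(r)=\inf_K\mu_2(\Omega\setminus K).\tag{1}$$
A configuration is *optimal* if it attains (1). It is *locally optimal* if no sufficiently small admissible displacement of its centers lowers $\mu_2$.

**Assumption 1 (Dimension).** Either $N\ge3$, or $N=2$ and $m=1$.

**Remark 1 (The remaining case).** If $N=2$ and $m\ge2$, two small disks tangent to each other and to $\partial\Omega$ cut off a pocket. Hence $\Lambda_m(r)=0$ for small $r$, and Assumption 1 excludes only this degenerate case.

**Lemma 3 (Existence).** *For small $r$, $\mu_2(\Omega\setminus K)$ is a positive eigenvalue and is continuous in the centers. Hence optimal configurations exist, and $\Lambda_1(r)$ equals the infimum over non-touching balls considered in [1].*

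## 5. Asymptotic analysis to locate the most critical nodes

### 5.1 Optimal value and limit positions

Let $K_n$ be configurations with radii $r_n\to0$. Along a subsequence, the balls split into groups $K_n^1,\dots,K_n^\ell$ of sizes $k_1,\dots,k_\ell$. Distances within a group are $O(r_n)$, while distances between groups, divided by $r_n$, tend to infinity. We may also assume that each ratio $\operatorname{dist}(K_n^j,\partial\Omega)/r_n$ is bounded or tends to infinity.

In the first case let $z_n^j$ be a point of $\partial\Omega$ nearest to the group, and in the second let it be one of the centers. Along a further subsequence,
$$z_n^j\to z_j\in\overline\Omega,\qquad \big((\Omega-z_n^j)/r_n,\ (K_n^j-z_n^j)/r_n\big)\to(P_j,\Sigma_j).$$
We call such a sequence *resolved*. At this stage the $z_j$ may coincide, and a free cluster may have $z_j\in\partial\Omega$.

**Proposition 1 (Expansion along arbitrary sequences).** *For a resolved sequence, with $D_n=\Omega\setminus K_n$,*
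$$\frac{\mu_2(D_n)-\mu}{r_n^N}\to\min_{\psi\in\mathcal S}\mathcal Q(\psi),\qquad 
\mathcal Q(\psi)=\sum_j\Big[\omega k_j\mu\psi(z_j)^2-M\big(P_j,\Sigma_j,\nabla\psi(z_j)\big)\Big].$$
*Let $u_n$ be normalized second eigenfunctions of $D_n$. Along a subsequence, $\|u_n-\psi\|_{H^1(D_n)}\to0$ for a minimizer $\psi$ of $\mathcal Q$. Moreover, for suitable numbers $\gamma_n^j\to\psi(z_j)$,*
$$\frac{u_n(z_n^j+r_ny)-\gamma_n^j}{r_n}\ \longrightarrow\ \nabla\psi(z_j)\cdot y+w_j(y),\tag{2}$$
*where $w_j$ is the corrector. On bounded sets, the left side is bounded in $H^1$ and converges as in Lemma 1.*

For fixed Lipschitz holes this agrees with [3–7]. Here the gaps may close at any rate.

Define
$$f_{k,\psi}(z)=k\mu\psi(z)^2-\kappa_k(z)|\nabla\psi(z)|^2,\qquad 
\kappa_k(z)=\begin{cases}\alpha_k,&z\in\Omega,\\ \beta_k,&z\in\partial\Omega,\end{cases}$$
$$F_m=\inf\Big\{\sum_{j=1}^{\ell}f_{k_j,\psi}(z_j):\ \psi\in\mathcal S,\ \ell\ge1,\ k_j\ge1,\ \sum_jk_j=m,\ z_j\in\overline\Omega\Big\}.$$

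**Theorem 1 (Small-radius limit of the placement problem).** *The numbers $\alpha_k,\beta_k$ are finite, $F_m$ is negative and attained, and*
$$\Lambda_m(r)=\mu+\omega F_m\,r^N+o(r^N).$$
*For any resolved sequence of optimal configurations and any minimizer $\psi$ of $\mathcal Q$:*

1. *The data $(\psi,k_j,z_j)$ attain $F_m$. In particular, $z_j$ minimizes $f_{k_j,\psi}$ over $\overline\Omega$.*
2. *The points $z_j$ are distinct, and $\nabla\psi(z_j)\neq0$.*
3. *The $j$-th cluster is a wall cluster if and only if $z_j\in\partial\Omega$.*

In the plane, the expansion reads
$$\Lambda_1(r)=\mu+\pi r^2\min\Big\{\min_{\mathcal S\times\overline\Omega}\big(\mu\psi^2-2|\nabla\psi|^2\big),\ \min_{\mathcal S\times\partial\Omega}\big(\mu\psi^2-\tfrac{\pi^2}{3}|\nabla\psi|^2\big)\Big\}+o(r^2).\tag{3}$$

### 5.2 Exact contact

Theorem 1 cannot distinguish contact from a gap of width $o(r)$. The next result does.

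**Proposition 2 (Local optimality closes small gaps).** *Consider a resolved sequence of locally optimal configurations along which (2) holds, and suppose $\nabla\psi(z_j)\ne0$. Then for large $n$:*

- *if the $j$-th cluster is free, $K_n^j$ is connected;*
- *if it is a wall cluster, every component of $K_n^j$ touches $\partial\Omega$.*

**Theorem 2 (Contact or separation).** *There are $r_0,\delta>0$, depending only on $\Omega$ and $m$, with the following property. Let $K$ be an optimal configuration of radius $r<r_0$, and let $A$ be a connected component of $K$. Then*
$$\text{either}\quad A\cap\partial\Omega\neq\emptyset,\qquad\text{or}\quad\operatorname{dist}\big(A,\ \partial\Omega\cup(K\setminus A)\big)\ge\delta .$$
*Moreover, at most one ball of $K$ touches neither $\partial\Omega$ nor another ball.*

**Remark 2 (Implication of Theorem 2).** For $m\ge2$ and small $r$, every optimal residual domain has a cusp. If the boundary minimum in (3) is strictly the smaller one, every small optimal disk is tangent to $\partial\Omega$. If it is strictly the larger one, the optimal disks stay in a fixed compact subset of $\Omega$.

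### 5.3 Relation to the nodal set

Let $m=1$, and write $f=\mu\psi^2-\frac N{N-1}|\nabla\psi|^2$ in $\Omega$.

**Theorem 3 (Nodal criterion without flatness).** *Let $z\in\Omega$ and $\psi\in\mathcal S$ satisfy one of the following.*

- *(a) $z$ is a local minimizer of $f$.*
- *(b) $z$ is a limit of centers of locally optimal balls with $r_n\to0$, and $\psi$ is a limit of their eigenfunctions as in Proposition 1.*

*Then $\nabla f(z)=0$, $D^2f(z)\ge0$, and*
$$\mu\psi(z)^2\le\frac{N-1}{N}|\nabla\psi(z)|^2.\tag{4}$$
*If $\nabla\psi(z)\ne0$, which always holds in case (a), then*
$$\psi(z)=-\frac{N}{(2N-1)\mu}\,|\nabla\psi(z)|\,H(z),\qquad H=\operatorname{div}\frac{\nabla\psi}{|\nabla\psi|}.\tag{5}$$
*In that case $z$ is nodal if and only if the level set through $z$ has zero mean curvature at $z$.*

**Remark 3 (Comparison with the flat case).** Where the level sets are parallel hyperplanes, $\psi$ is a sinusoid in one variable, and its zeros are exactly the local minimizers of $f$. This recovers the conclusion of [1]. By (5), vanishing mean curvature at the single point $z$ already forces a minimizer to be nodal, and it is also necessary.

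## 6. Examples

**Proposition 3 (Shell, disk and perturbed disk).**

1. *Let $\Omega=\{R_1<|x|<R_2\}$. For small $r$, every component of an optimal configuration touches the inner sphere. For $m=1$, the optimal balls are exactly those tangent to the inner sphere.*
2. *In the unit disk, the optimal balls converge to the center.*
3. *Let $\Omega_\epsilon=\{\rho<1+\epsilon(\cos2\theta+\cos3\theta)\}$, with $\epsilon>0$ small and fixed. This domain is convex and its second eigenvalue is simple. As $r\to0$, the optimal balls stay a positive distance from the nodal set of its second eigenfunction.*

In the shell, therefore, the infimum over non-touching balls is not attained for small $r$. The second example agrees with the simulation in [1].

## 7. Conclusions

We have described the small-radius placement problem without assuming simplicity, flatness or separation. Optimal balls form groups in exact contact, and the positions of these groups minimize a function whose coefficient jumps at the boundary. We have not computed $\alpha_k,\beta_k$ for $k\ge2$, or $\beta_1$ for $N\ge3$. We also leave open whether all the balls always share one limit point.

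## 8. Appendix

### Proof of Lemma 1

A *contact point* is a point where two spheres of $\Sigma$, or a sphere and $\partial V$, meet. In (a), take $r$ so small that the curvatures of $\partial V$ are at most $1/2$ and each ball meets $\partial V$ at most once. There are then finitely many contact points, and exactly two surfaces meet at each. Away from these points the sets $U_n$ are uniformly Lipschitz.

Join two points of $U$ by a path in $V$ that avoids the contact points. Reroute it along each sphere it meets, and push it slightly off that sphere. This is possible because a sphere minus its contact points is connected; for $N=2$ we use $k=1$. So $U$ is connected.

For density, truncate a given function to make it bounded. Points have zero $H^1$-capacity, so we can cut it off near the contact points with small $H^1$ error. The boundary is Lipschitz on the remaining support, where we extend and mollify. Both arguments also apply to $U_n$.

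Near a contact point, take coordinates $(y,t)\in\mathbb R^{N-1}\times\mathbb R$ whose $t$-axis is the common normal of the two surfaces bounding $U_n$. After a uniformly bi-Lipschitz shear in $t$, the domain is locally
$$\{|y|<\rho_0,\ 0<t<g_n(y)\},\qquad c|y|^2\le g_n\le o(1)+C|y|^2,\quad|\nabla g_n|\le C.$$
Let $\chi(y)$ be a cutoff supported in $|y|<\rho_0$ and equal to $1$ near $0$. For smooth $v$ and $\tau\in(0,1)$, put $v_\tau(y)=\chi(y)v(y,\tau g_n(y))$. The identity $(N-1)\int v_\tau^2=-2\int v_\tau\,y\cdot\nabla v_\tau$ gives
$$\int v_\tau^2\,dy\le4\int|y|^2|\nabla v_\tau|^2dy\le C\int g_n\,(v^2+|\nabla v|^2)(y,\tau g_n)\,dy.$$
Integrating in $\tau$, we obtain the Hardy inequality
$$\int\chi^2\,\frac{v^2}{g_n}\,dy\,dt\le C\|v\|^2_{H^1(U_n)}.\tag{6}$$
Since
$$v(y,0)^2+v(y,g_n)^2\le C\int_0^{g_n}\big(v^2/g_n+g_n|\partial_tv|^2\big)dt,$$
the trace inequality follows.

By (6), a bounded sequence has uniformly small $L^2$ mass near the contact points. Rellich's theorem away from them gives the stated convergence of $v_n$ and $\nabla v_n$. The traces are bounded and converge locally away from the contact points, so they converge weakly. This proves part 3.

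If the Poincaré inequality failed along a subsequence, part 3 would give a function on $U$ with zero gradient, zero mean and unit norm. This contradicts connectedness. ∎

Density and the trace inequality also justify Green's formula on these domains when one function is in $H^1$ and the other is smooth on the closure. We use this below.

### Proof of Lemma 2

Since $\int_{\partial\Sigma}\xi\cdot\mathbf n=0$, Lemma 1 bounds the linear term of $\mathcal E_\xi$ by $C\|\nabla\phi\|_{L^2(G)}$. Test functions are dense for this seminorm: subtract the mean over a large annulus or half-annulus, cut off there, and apply Lemma 1. The Riesz theorem now gives $w$. The function $\xi\cdot y+w$ is harmonic with zero normal derivative, and
$$M=|\Sigma||\xi|^2-\int_{\partial\Sigma}w\,\xi\cdot\mathbf n .$$

*Part 1.* Restricting the free corrector to a half-space $P$ lowers $\mathcal E_\xi$ by $\int_{\mathbb R^N\setminus P}|\nabla w|^2$. If this integral vanished, $w$ would be constant by analyticity. That contradicts $\partial_{\mathbf n}w=-\xi\cdot\mathbf n$.

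*Part 2.* Consider first free clusters. The corrector has finite energy and zero flux. After adding a constant, it therefore has the differentiable expansion
$$w(y)=\frac{p\cdot y}{N\omega|y|^N}+O(|y|^{-N})$$
for some vector $p$. For $v$ harmonic near a large ball $\overline{B_L}$, Green's identity gives
$$\mathcal B(v):=-\int_{\partial\Sigma}(w\,\partial_{\mathbf n}v+v\,\xi\cdot\mathbf n)=\int_{\partial B_L}(w\,\partial_\rho v-v\,\partial_\rho w).\tag{7}$$
For affine $v$, letting $L\to\infty$ yields $\mathcal B(v)=p\cdot\nabla v$. Taking $v=\xi\cdot y$ shows that $p\cdot\xi=M>0$.

Use primes for the second cluster. For large $|h|$, test the functional of $\Sigma\cup(\Sigma'+h)$ with $w+w'_h$, where $w'_h=w'(\cdot-h)$. After integration by parts, $\partial\Sigma$ contributes
$$\int_{\partial\Sigma}(w+w_h')(\xi\cdot\mathbf n+\partial_{\mathbf n}w_h')=\mathcal E_\xi(w)-\mathcal B(w_h')-\int_\Sigma|\nabla w'_h|^2,$$
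and the other cluster contributes the symmetric expression. By Taylor's formula, $\mathcal B(w_h')=p\cdot\nabla w'(-h)+O(|h|^{-N-1})$. With $e=h/|h|$, the polarization of the union is thus at least
$$M+M'+2\,\frac{p\cdot p'-N(p\cdot e)(p'\cdot e)}{N\omega|h|^N}+O(|h|^{-N-1}).$$

Choose $e\perp\xi$, and let $Ry=2(y\cdot\xi)\xi/|\xi|^2-y$. Replacing $\Sigma'$ by $R\Sigma'$ preserves $M'$ and replaces $p'$ by $Rp'$. The numerators for these two choices add up to $2MM'/|\xi|^2>0$. One of them is positive, which proves the claim for large $|h|$.

For wall clusters, put the origin on $\partial P$ and add the mirror images of the balls. The resulting free cluster has an even corrector and twice the polarization. Since $N\ge3$, we can choose $e\perp\xi$ parallel to $\partial P$. The map $R$ commutes with the mirror reflection, so the union constructed above is again the double of a wall cluster.

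*Part 3.* For the free unit ball, $w=\xi\cdot y/((N-1)|y|^N)$, which gives $\alpha_1$. Moving a wall toward the ball lowers $\mathcal E_\xi(\phi)$ for every $\phi$. So the tangent position attains $\beta_1$, and $\beta_1>\alpha_1$ by part 1.

For $N=2$, write $\zeta=y_1+iy_2$. Take the upper half-plane, the disk $|\zeta-i|\le1$, and $\xi=e_1$. The map $\zeta\mapsto\pi/\zeta$ sends $G$ into the strip $-\pi/2<\operatorname{Im}<0$. Hence $\pi\coth(\pi/\zeta)$ is real on $\partial G\setminus\{0\}$, and its derivative is bounded on $G$. It follows that
$$w=\operatorname{Re}\big(\pi\coth(\pi/\zeta)-\zeta\big)=\frac{\pi^2}{3}\frac{y_1}{|y|^2}+O(|y|^{-3}).$$
Identity (7) on large half-circles, with $v=y_1$, gives $M=\pi^3/3$. ∎

### Proof of Lemma 3

Use setting (a) of Lemma 1. Compactness and connectedness show that $\mu_2$ is attained and positive. Part 3 gives lower semicontinuity in the centers. Smooth trial functions, with their means subtracted, give upper semicontinuity. Finally, the set of configurations is compact, and a small ball tangent to $\partial\Omega$ can be moved slightly inward. ∎

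### Proof of Proposition 1

We often omit $n$. Write $Q=Q_D^\mu$, $\lambda=\mu_2(D)$ and $\|v\|=\|v\|_{H^1(D)}$.

*Step 1: compactness and coercivity.* Fix $L$ with all $\Sigma_j\subset B_{L/2}$. Let $\bar v^j$ be the mean of $v$ on $D\cap B_{Lr}(z_n^j)$. Choose cutoffs $\chi_j$ supported in $B_{Lr}(z_n^j)$, equal to $1$ on the ball of half that radius, with $|\nabla\chi_j|\le C/r$. Put
$$Tv=v-\sum_j\chi_j(v-\bar v^j),$$
extended by $\bar v^j$ on $K^j$. By Lemma 1,
$$\|\nabla Tv\|_{L^2(\Omega)}\le C\|v\|,\qquad\|Tv-v\|_{L^2(D)}\le Cr\|v\|.$$
The Sobolev and Hölder inequalities give $\|Tv\|_{L^2(K)}\le o(1)\|Tv\|_{H^1(\Omega)}$. Therefore
$$\|Tv\|_{H^1(\Omega)}\le C\|v\|,\qquad r^{N/2}|\bar v^j|\le o(1)\|v\|.\tag{8}$$
Note that $Tv=v$ outside a set of vanishing measure. So any sequence with $\|v_n\|\le C$, extended by zero, has a subsequence converging in $L^2$ to some $v\in H^1(\Omega)$, with weakly convergent gradients.

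Consequently, for large $n$,
$$Q(v)\ge c\|v\|^2\quad\text{whenever }v\perp E\oplus\mathbb R\text{ in }L^2(D).\tag{9}$$
Otherwise there are such $v_n$ with $\|v_n\|=1$ and $\limsup Q(v_n)\le0$. Their limit $v$ is orthogonal to $E\oplus\mathbb R$ and satisfies $Q^\mu_\Omega(v)\le0$, so $v=0$. But then $Q(v_n)\to1$.

*Step 2: upper bound.* For $\psi$ in a bounded subset of $E$,
$$Q(\psi)=-Q_K^\mu(\psi)=r^N\big(q(\psi)+o(1)\big),\qquad q(\psi)=\sum_j\omega k_j\big(\mu\psi^2-|\nabla\psi|^2\big)(z_j).$$
Green's formula, Lemma 1 and (8) give
$$Q(\psi,v)=\sum_j\int_{\partial K^j}(v-\bar v^j)\,\partial_{\mathbf n}\psi+o(r^{N/2})\|v\|,\qquad|Q(\psi,v)|\le Cr^{N/2}\|v\|.\tag{10}$$
For $\psi\in\mathcal S$ and $\phi_j\in C_c^\infty$, take the trial function $\psi+\sum_jr\phi_j((\cdot-z_n^j)/r)$. Its mean is $O(r^N)$ and its $L^2$ norm tends to $1$. Its value under $Q$ is
$$r^N\Big(q(\psi)+\sum_j\mathcal E_{\nabla\psi(z_j)}(\phi_j)+o(1)\Big).$$
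Hence $\limsup r^{-N}(\lambda-\mu)\le\min\mathcal Q$.

*Step 3: lower bound.* Write $u_n=\psi_n+s_n+v_n$, with $\psi_n\in E$, $s_n\in\mathbb R$, and $v_n$ as in (9). The $\psi_n$ are bounded, and $\int_Du_n=0$ gives $s_n=O(r^N)$. Thus
$$\lambda-\mu=Q(\psi_n)+2Q(\psi_n,v_n)+Q(v_n)+O(r^{2N}).\tag{11}$$
Together with (9), (10) and Step 2, this gives $\|v_n\|\le Cr^{N/2}$ and $|\lambda-\mu|\le Cr^N$. Along a subsequence, $\psi_n\to\psi\in\mathcal S$.

For $\varphi\in C^\infty(\overline\Omega)$,
$$Q(v_n,\varphi)=(\lambda-\mu)\int_Du_n\varphi-Q(\psi_n+s_n,\varphi)=O(r^N).$$
So every limit of $r^{-N/2}v_n$ lies in $E$. It is also orthogonal to $E$, and therefore $\|v_n\|_{L^2(D)}=o(r^{N/2})$.

The functions $(v_n(z_n^j+ry)-\bar v_n^j)/r$ have bounded Dirichlet integrals. By Lemma 1 and a diagonal argument, a subsequence converges on bounded sets to a function $\hat v_j$ of finite energy. From (10), (11) and lower semicontinuity,
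$$\liminf\frac{\lambda-\mu}{r^N}\ge q(\psi)+\sum_j\mathcal E_{\nabla\psi(z_j)}(\hat v_j)\ge\mathcal Q(\psi)\ge\min\mathcal Q .$$
By Step 2 these are all equalities. So $\psi$ minimizes $\mathcal Q$, and $\hat v_j$ is the corrector. The argument applies to every subsequence, which proves the expansion. Finally, (2) holds with $\gamma_n^j=\psi_n(z_n^j)+s_n+\bar v_n^j$, and $\bar v_n^j\to0$ by (8). ∎

### Proof of Theorem 1

A free cluster can be placed at $z\in\Omega$ as $z+r\Sigma$. A wall cluster in the tangent half-space at $z\in\partial\Omega$ can be placed as $z+r\Sigma-Cr^2\mathbf n(z)$, with $C$ large. For clusters at distinct points, these placements form a resolved sequence along any $r_n\to0$.

To prove finiteness, let $\Omega$ temporarily be a ball. Choose $\psi\in\mathcal S$ and $z\in\partial\Omega$ with $\nabla\psi(z)\ne0$. By Proposition 1, $r^{-N}(\Lambda_k(r)-\mu)$ has a finite limit along some sequence. Comparison with any wall $k$-cluster at $z$ bounds that limit above by $\omega k\mu\psi(z)^2-M$. Hence $\alpha_k\le\beta_k<\infty$.

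Return to general $\Omega$. Each $f_{k,\psi}$ is continuous on $\Omega$ and on $\partial\Omega$ separately, so restricting to distinct points does not change $F_m$. By rotation invariance, the supremum of $M$ for a prescribed $P$ and $\xi$ is $\omega\alpha_k|\xi|^2$ or $\omega\beta_k|\xi|^2$, according to the type. Placing almost maximal clusters therefore gives
$$\limsup_{r\to0} r^{-N}(\Lambda_m(r)-\mu)\le\omega F_m.$$

For a resolved optimal sequence, Proposition 1 gives the limit
$$\mathcal Q(\psi)\ge\omega\sum_jf_{k_j,\psi}(z_j)\ge\omega F_m .$$
Both inequalities must be equalities. This proves the expansion and part 1. With $\xi_j=\nabla\psi(z_j)$, it also shows that
$$M(P_j,\Sigma_j,\xi_j)=\omega\kappa_{k_j}(z_j)|\xi_j|^2.\tag{12}$$

Since $\int_\Omega f_{1,\psi}=\mu(1-\alpha_1)<0$, the function $f_{1,\psi}$ is negative somewhere, and $F_m<0$. If $\xi_j=0$, the $j$-th term would be nonnegative and could be replaced by $k_j$ negative terms. So $\xi_j\neq0$.

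A free cluster at a boundary point would now contradict (12) and Lemma 2(1). This proves part 3. If $z_i=z_j$ with $i\ne j$, the two clusters have the same $P$. Lemma 2(2) and (12) then give $\kappa_{k_i+k_j}(z_j)>\kappa_{k_i}(z_j)+\kappa_{k_j}(z_j)$. Merging the two terms would lower the sum, contrary to part 1. ∎

### Proof of Proposition 2

Suppose the claim fails. Along a subsequence, a fixed set of balls forms a component $A$ of $K_n^j$ that does not touch $\partial\Omega$. In addition, either the cluster is a wall cluster or $A\ne K_n^j$.

We omit $n$, and write $u=u_n$, $\lambda=\mu_2(D)$ and $\gamma=\gamma_n^j$. The set $\Gamma=\partial D\setminus\partial A$ is at positive distance from $A$. No constant below depends on that distance.

*Step 1: a trial function for the translated domain.* Let $\Phi$ be the real part of the outgoing fundamental solution of $-\Delta-\lambda$, and let $\Phi_0$ be the fundamental solution of $-\Delta$. On bounded sets, $|D^k\Phi(x)|\le C_k|x|^{2-N-k}$ for $k\ge1$. Also, $r^{N-1}(\nabla\Phi)(r\,\cdot)\to\nabla\Phi_0$ smoothly away from $0$. Define
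$$u_1(x)=-\int_{\partial A}u(y)\,\partial_{\mathbf n_y}\Phi(x-y)\,dS,\qquad u_2(x)=-\int_\Gamma u(y)\,\partial_{\mathbf n_y}\Phi(x-y)\,dS .$$
These solve $\Delta v+\lambda v=0$ off $\partial A$ and off $\Gamma$ respectively. By Green's representation, $u_1+u_2=u$ in $D$, and $u_1+u_2=0$ in the interior of $A$.

For $h$ small enough, depending on $n$, let $D_h$ be the residual domain with $A$ replaced by $A+h$. Set
$$v_h=u_1(\cdot-h)+u_2,\qquad a_h=u_2(\cdot+h)-u_2,\qquad b_h=u_1(\cdot-h)-u_1 .$$
Near $A$ we have $v_h(\cdot+h)=u+a_h$, with $a_h$ smooth. Near $\Gamma$ we have $v_h=u+b_h$, with $b_h$ smooth. So $v_h\in H^1(D_h)$. A partition of unity and the weak equation for $u$ give
$$Q^\lambda_{D_h}(v_h,\varphi)=\int_{\partial A}\varphi(\cdot+h)\,\partial_{\mathbf n}a_h+\int_\Gamma\varphi\,\partial_{\mathbf n}b_h,\qquad\varphi\in H^1(D_h).\tag{13}$$

Because $\Phi$ is even, Fubini's theorem shows that
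$$I(h):=\int_{\partial A}u\,\partial_{\mathbf n}[u_2(\cdot+h)]=\int_\Gamma u\,\partial_{\mathbf n}[u_1(\cdot-h)].$$
The equation for $u_2$ gives $\Delta_hI=-\lambda I$.

Fix an open ball $B^*\supset\overline\Omega$, and let $\mathcal O=(B^*\setminus\overline\Omega)\cup\operatorname{int}(K\setminus A)$. Take $\varphi=v_h$ and $\varphi=1$ in (13), and integrate by parts in $A$ and in $\mathcal O$. This gives
$$Q^\lambda_{D_h}(v_h)=2I(h)-2I(0)-Q_A^\lambda(a_h)-Q^\lambda_{\mathcal O}(b_h)+\int_{\partial B^*}b_h\,\partial_\rho b_h,\tag{14}$$
$$-\lambda\int_{D_h}v_h=\lambda\int_Aa_h+\lambda\int_{\mathcal O}b_h+\int_{\partial B^*}\partial_\rho b_h.\tag{15}$$
Local optimality means that $\mu_2(D_h)\ge\lambda$. Hence
$$\Theta_h(v):=Q^\lambda_{D_h}(v)+\frac\lambda{|D|}\Big(\int_{D_h}v\Big)^2\ge0\qquad\text{for all }v\in H^1(D_h).\tag{16}$$

*Step 2: estimates independent of the gap.* Put
$$X^2=\int_A|D^2u_2|^2+\int_{\mathcal O}|D^2u_1|^2,\qquad Y^2=\int_A|\nabla u_2|^2+\int_{\mathcal O}|\nabla u_1|^2 .$$
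Both are finite for each $n$. By (2) and the trace inequality, $\|u-\gamma\|^2_{L^2(\partial A)}\le Cr^{N+1}$. Moreover,
$$u_1(x)=-\gamma\mathbf 1_A(x)-\gamma\lambda\int_A\Phi(x-y)\,dy-\int_{\partial A}(u-\gamma)\,\partial_{\mathbf n_y}\Phi(x-y)\,dS.\tag{17}$$
Thus $u_1$ and each of its derivatives are $O(r^N)$ on compact sets not containing $z_j$. Also,
$$|\nabla u_1(x)|\le Cr^N(r+|x-z_n^j|)^{-N}\qquad\text{if }x\in B^*\text{ and }\operatorname{dist}(x,\partial A)\ge r/2 .$$
The square of the right side has integral $O(r^N)$.

Let $Z$ be the interior of one of the balls of $K$, or the fixed smooth set $B^*\setminus\overline\Omega$. Let $Z'$ consist of its points at distance at least $r/2$ from $\partial Z$. Integration along normals gives
$$\int_Zv^2\le C\int_{Z'}v^2+Cr^2\int_Z|\nabla v|^2 .$$
Points of $Z'$ are at distance at least $r/2$ from $\partial A$. Apply the inequality to the first derivatives of $u_1$, recalling that $u_2=-u_1$ inside $A$. We obtain
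$$Y^2\le Cr^N+Cr^2X^2.\tag{18}$$

Next,
$$I(0)=\gamma\lambda\int_Au_2+\int_{\partial A}(u-\gamma)\,\partial_{\mathbf n}u_2.$$
By (17), $u_2$ is bounded at the centers of the balls of $A$. The mean value property for the Helmholtz equation then makes the first term $O(r^N)$. The trace inequality inside each ball gives $\|\nabla u_2\|^2_{L^2(\partial A)}\le C(r^{-1}Y^2+rX^2)$. Therefore
$$|I(0)|\le Cr^N+Cr^{N/2}(Y+rX)\le Cr^N+Cr^2X^2.\tag{19}$$

*Step 3: the Laplacian in $h$.* By (14) and (15), the function $h\mapsto\Theta_h(v_h)$ is smooth and vanishes at $0$. It is nonnegative by (16), so its Laplacian at $0$ is nonnegative. We have $a_h=h\cdot\nabla u_2+O(|h|^2)$ and $b_h=-h\cdot\nabla u_1+O(|h|^2)$. Hence
$$0\le-\lambda I(0)-X^2+CY^2+Cr^{2N}.$$
With (18) and (19), this gives $X^2\le Cr^N+Cr^2X^2$. For large $n$, therefore,
$$X^2\le Cr^N.\tag{20}$$

*Step 4: the limit.* Let $\Sigma'\subset\Sigma_j$ be the limit of the rescaled sets $A$. Put $\xi=\nabla\psi(z_j)$ and $W=\xi\cdot y+w_j$, and define
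$$\mathcal D(y)=-\int_{\partial\Sigma'}W(\eta)\,\partial_{\mathbf n_\eta}\Phi_0(y-\eta)\,dS .$$
By (2) and (17), $r(D^2u_1)(z_n^j+ry)\to D^2\mathcal D(y)$ locally uniformly off $\partial\Sigma'$. The volume term in (17) disappears because its Hessian is $O(1)$ there.

By (20), the squared $L^2$ norm of these rescaled Hessians over the rescaled set $A\cup\mathcal O$ is $r^{2-N}X^2=O(r^2)$. So $\mathcal D$ is affine in each ball of $\Sigma'$. Its Hessian also vanishes on a nonempty open set outside $\Sigma'$, namely in another ball of $\Sigma_j$ or beyond the wall. The set $\mathbb R^N\setminus\Sigma'$ is connected, and $\mathcal D$ is harmonic there and decays at infinity. Hence $\mathcal D=0$ outside $\Sigma'$.

Choose an open cap of $\partial\Sigma'$ away from all contact points. There $W$ is smooth up to the boundary, so the classical jump relations for the double layer apply: $\partial_{\mathbf n}\mathcal D$ is continuous across the cap, and $\mathcal D$ jumps by $W$. An affine function with zero normal derivative on a spherical cap is constant. Thus $W$ is constant on the cap.

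We also have $\partial_{\mathbf n}W=0$ there. By uniqueness for the Cauchy problem, $W$ is constant on the connected set $P_j\setminus\Sigma_j$. This is impossible, because $\nabla W-\xi$ is square integrable and $\xi\ne0$. ∎

### Proof of Theorem 2

Suppose the alternative fails. Then there is a resolved optimal sequence, satisfying (2), with components $A_n\subset K_n^j$ that do not touch $\partial\Omega$ and satisfy
$$\operatorname{dist}\big(A_n,\partial\Omega\cup(K_n\setminus A_n)\big)\to0 .$$
Theorem 1 gives $\nabla\psi(z_j)\neq0$. By Proposition 2, the cluster is free and $A_n=K_n^j$ for large $n$. By Theorem 1 again, $z_j$ lies in $\Omega$ and differs from every other limit point. So the distance does not tend to zero, a contradiction.

Now suppose that two balls touch nothing, for a sequence of radii tending to zero. By the first part, they give two free $1$-clusters. By Theorem 1, both limit points minimize $f_{1,\psi}$, and $\nabla\psi\neq0$ at each. Lemma 2(2) gives $\alpha_2>2\alpha_1$, so $f_{2,\psi}<2f_{1,\psi}$ at either point. Replacing the two terms by this single term contradicts Theorem 1(1). ∎

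### Proof of Theorem 3

Write $\alpha=N/(N-1)$ and $\xi=\nabla\psi(z)$. The conditions $\nabla f(z)=0$ and $D^2f(z)\ge0$ are immediate in case (a).

In case (b), use (13)–(17) with $A=\overline{B_r(x_n)}$ and $\Gamma=\partial\Omega$. Their derivation required only local optimality and that $A$ touch nothing. Since $u\to\psi$ in $L^2(\partial\Omega)$ and $\lambda\to\mu$, we have $u_2\to\psi$ smoothly on compact subsets of $\Omega$. On the unit sphere, the limit in (2) is $\alpha\,\xi\cdot y$ plus a constant. Splitting $u=\gamma+(u-\gamma)$ therefore gives
$$r^{-N}I(h)\to\omega\big[\mu\psi(z)\psi(z+h)-\alpha\,\xi\cdot\nabla\psi(z+h)\big],$$
together with all derivatives at $h=0$.

Fix a unit vector $e$ and $\phi\in C_c^\infty(\mathbb R^N)$, and set
$$\vartheta_n(t)=r^{-N}\Theta_{te}\Big(v_{te}+t\,r\,\phi\big((\cdot-x_n-te)/r\big)\Big).$$
This function vanishes at $0$ and is nonnegative nearby. So $\vartheta_n'(0)=0$ and $\vartheta_n''(0)\ge0$.

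The terms of $\Theta$ that are quadratic in $b_h$, and the term involving the mean, are $O(r^{2N})$ together with their derivatives at $0$. Put $d(t)=\psi(z+te)-\psi(z)$ and $\mathbf d(t)=\nabla\psi(z+te)-\xi$. By (13) and (14), the first two derivatives of $\vartheta_n$ at $0$ converge to those of
$$\omega\big[2\mu\psi(z)d-2\alpha\,\xi\cdot\mathbf d+\mu d^2-|\mathbf d|^2\big]+2t\int_{\partial B_1}\phi\,\mathbf d\cdot\mathbf n+t^2\int_{|y|>1}|\nabla\phi|^2 .$$
With $\eta=D^2\psi(z)e$, this expression equals
$$\omega\,[f(z+te)-f(z)]+t^2\big[\omega(\alpha-1)|\eta|^2+\mathcal E_\eta(\phi)\big]+O(t^3).$$
By Lemma 2(3), the second bracket has infimum zero over $\phi$. Hence $\nabla f(z)=0$ and $D^2f(z)\geq0$ in case (b) as well.

In both cases, at $z$,
$$0\le\tfrac12\Delta f=(1+\alpha)\mu|\xi|^2-\mu^2\psi^2-\alpha|D^2\psi|^2.\tag{21}$$
If $\xi=0$, this forces $\psi(z)=0$, and (4) holds. This cannot happen in case (a). Indeed, $f\ge0$ near $z$ would give $|\nabla\psi|\le C|\psi|$ there. Gronwall's inequality would make $\psi$ vanish near $z$, and hence everywhere by analyticity.

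If $\xi\ne0$, take the first axis along $\xi$. The equation $\nabla f(z)=0$ gives $\partial_{11}\psi=\mu\psi/\alpha$. Therefore
$$|\xi|H=\sum_{i\ge2}\partial_{ii}\psi=-(1+1/\alpha)\,\mu\psi,$$
which is (5). By the Cauchy–Schwarz inequality,
$$|D^2\psi|^2\ge\mu^2\psi^2\Big[\frac1{\alpha^2}+\frac{(1+1/\alpha)^2}{N-1}\Big].$$
Substituting in (21) and dividing by $(1+\alpha)\mu$ yields
$$|\xi|^2\ge\frac{N+\alpha}{\alpha(N-1)}\,\mu\psi^2=\alpha\mu\psi^2,$$
which is (4). ∎

### Proof of Proposition 3

*Part 1.* We have $E=\{g(|x|)\,e\cdot x/|x|:e\in\mathbb R^N\}$, where $g>0$ is the first Neumann solution of
$$(\rho^{N-1}g')'=\rho^{N-1}\big((N-1)\rho^{-2}-\mu\big)g .$$
Indeed, higher angular modes have larger eigenvalues. So do nonconstant radial modes, because their derivatives solve this equation with Dirichlet conditions.

The right side changes sign once, from positive to negative. Since $g'$ vanishes at both ends, $g'\ge0$. The quotient $\tilde g=g/\rho$ satisfies $(\rho^{N+1}\tilde g')'=-\mu\rho^{N+1}\tilde g$ and $\tilde g'(R_1)<0$. So $\tilde g$ is strictly decreasing, and $0\le g'<\tilde g$.

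It follows that $|\nabla\psi|$ is maximal exactly at the nodal points of the inner sphere. Since $\beta_k\ge\alpha_k>0$, these points are exactly the minimizers of every $f_{k,\psi}$. By Theorem 1 all the balls approach the inner sphere, and by Theorem 2 every component touches it. For $m=1$, all such positions are equivalent under rotation.

*Part 2.* Up to rotation and a common factor, $\psi_0=g(\rho)\cos\theta$. Here $g=J_1(\sigma\rho)$, $\mu=\sigma^2$, and $\sigma\approx1.8412$ is the first zero of $J_1'$. Again $0\le g'\le g/\rho$, and $g/\rho$ decreases strictly from $\sigma/2$.

Thus the interior minimum of $f_{1,\psi_0}$ is $-\sigma^2/2<-1.69$, attained only at $0$. The boundary minimum is $-\frac{\pi^2}3J_1(\sigma)^2>-1.12$, since $0<J_1(\sigma)<0.582$. Theorem 1 gives the claim.

*Part 3.* Let $s(\theta)=\cos2\theta+\cos3\theta$. The domain is convex for small $\epsilon$, being $C^2$-close to the disk. It is symmetric under $\theta\mapsto-\theta$, and the second eigenvalue of the disk is simple in each parity class. So the two eigenpairs depend smoothly on $\epsilon$ [12].

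By Hadamard's formula, the derivative of the even eigenvalue is a positive multiple of
$$\int_0^{2\pi}(\sin^2\theta-\mu\cos^2\theta)\,s\,d\theta=-\tfrac\pi2(1+\mu).$$
The derivative of the odd eigenvalue has the opposite sign. For small $\epsilon>0$, the second eigenvalue is therefore simple. Its eigenfunction satisfies $\psi_\epsilon=\psi_0+\epsilon\dot\psi+O(\epsilon^2)$ in $C^2$ near $0$, where
$$(\Delta+\mu)\dot\psi=-\dot\mu\,\psi_0,\qquad\partial_\rho\dot\psi\big|_{\rho=1}=g(1)\big[(\mu-1)s\cos\theta-s'\sin\theta\big].$$

The boundary datum has no constant Fourier mode, and $J_0'(\sigma)\ne0$. Hence $\dot\psi(0)=0$. Its $\cos2\theta$ coefficient is $g(1)(\mu+2)/2\neq0$, so $\dot\psi$ contains a nonzero multiple of $J_2(\sigma\rho)\cos2\theta$. Only modes $0$ and $2$ contribute to the Hessian at the origin. Therefore $\partial_{22}\dot\psi(0)\ne0$.

Let $z_\epsilon$ minimize $f_{1,\psi_\epsilon}$. After pulling back to the disk, $\psi_\epsilon\to\psi_0$ in $C^1$ up to the boundary. So part 2 gives $z_\epsilon\to0$.

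Suppose $\psi_\epsilon(z_\epsilon)=0$ along a sequence $\epsilon\to0$. Then $\psi_0(z_\epsilon)=o(\epsilon)$, so the first coordinate of $z_\epsilon$ is $o(\epsilon)$. Since $\partial_{22}\psi_0$ is odd in that coordinate,
$$\partial_{22}\psi_\epsilon(z_\epsilon)=\epsilon\,\partial_{22}\dot\psi(0)+o(\epsilon)\ne0 .$$
On the other hand, $z_\epsilon$ is a nodal critical point of $f$, so $D^2\psi_\epsilon\nabla\psi_\epsilon=0$ and $\Delta\psi_\epsilon=0$ there. Since $\nabla\psi_\epsilon(z_\epsilon)\neq0$ and $N=2$, this forces $D^2\psi_\epsilon(z_\epsilon)=0$, a contradiction.

Thus, for small fixed $\epsilon$, no minimizer of $f_{1,\psi_\epsilon}$ is nodal. By Theorem 1, every limit of optimal centers is such a minimizer, and the claim follows by compactness. ∎
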